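# Lower bounds for the inner iterations of one-level Schwarz methods for variational inequalities with a nonlinear term

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Badea [2008] studied Schwarz methods for inequalities in which the derivative of a strongly convex functional $F$ is perturbed by a Lipschitz operator $T$. Badea [2017] gave a multilevel algorithm for these problems, using the level convex sets of Badea [2014]. This algorithm freezes the argument of $T$ during $\kappa$ inner sweeps, and it is proved to converge under two conditions. The first is $\gamma/\alpha<1/2$, where $\gamma$ is the Lipschitz constant of $T$ and $\alpha$ is the convexity constant of $F$. The second asks that $\kappa$ be at least of order $\tilde C$, where $\tilde C/(\tilde C+1)$ bounds the energy contraction of one sweep. Only the first condition is independent of the discretization.

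For $T=0$ and quadratic $F$, Park [2026] obtained sharp contraction factors for subspace correction methods, including monotone multigrid. Such results do not decide whether the second condition is needed, because a slow inner iteration may still give a convergent outer iteration. One might expect a fixed $\kappa$ to suffice when $\gamma/\alpha$ is small enough.

We show that this is false, already for the one-level algorithm in one dimension, with two subspaces and no constraints. For every value of $\gamma/\alpha$ in $(0,1)$, we construct a smooth, uniformly convex energy $\int\Phi(v')$ and a decomposition with overlap equal to the mesh size $h$. For **every** $\kappa\le c/h$, some admissible $T$ makes the algorithm cycle. For $\kappa\ge C/h$, it converges for all admissible $T$. Since $\tilde C$ is of order $1/h$ here, the order of the second condition cannot be improved in the abstract theorem of Badea [2017]. The function $\Phi$ and the number of subintervals depend on $\gamma/\alpha$, but not on $h$ or $\kappa$. The operator $T$ depends on $h$ and $\kappa$ and need not be local.

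We then show that the quadratic case is different. Suppose that $F$ is quadratic with a Stieltjes matrix and that the convex set is of two-obstacle type. If $\gamma/\alpha\le1/2$, the one-level algorithm converges for every $\kappa\ge1$ and every domain decomposition. For each $\gamma/\alpha\in(1/2,1)$, it can fail with $\kappa=1$, and so can its multigrid version. Thus the constant $1/2$ of the first condition is the exact threshold up to which the second can be dropped for these one-level problems. We do not determine how $\kappa$ must depend on the number of levels in the multigrid case.

Section 2 recalls the algorithm and proves the lower bound. Section 3 treats quadratic functionals.

## 2 Lower bound for the number of inner iterations

Let $V$ be a finite-dimensional normed space and $K\subset V$ a nonempty closed convex set. Let $F:V\to\mathbf R$ be differentiable, let $T:V\to V'$, and assume that, for all $v,w\in V$,

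$$\alpha\|v-w\|^2\le\langle F'(v)-F'(w),v-w\rangle,\qquad \|F'(v)-F'(w)\|_{V'}\le\beta\|v-w\|,\tag{1}$$

$$\|T(v)-T(w)\|_{V'}\le\gamma\|v-w\|.\tag{2}$$

If $\theta=\gamma/\alpha<1$, there is a unique solution of

$$u\in K:\quad\langle F'(u)+T(u),v-u\rangle\ge0\quad\text{for all }v\in K.\tag{3}$$

Let $V=V_1+\dots+V_I$. With one level and the full level convex set, the algorithm of Badea [2017] is the following.

**Algorithm 1** *Choose $u^0\in K$. Given $u^n$, put $E_n(v)=F(v)+\langle T(u^n),v\rangle$. A sweep replaces the current $v$, successively for $i=1,\dots,I$, by the minimizer of $E_n$ on $K\cap(v+V_i)$. The result of $\kappa$ sweeps started at $u^n$ is $u^{n+1}$.*

The convergence conditions in Theorem 1 of that paper are

$$\theta<\frac12,\qquad\Big(\frac{\tilde C}{\tilde C+1}\Big)^\kappa<\frac{1-2\theta}{1+3\theta+4\theta^2+\theta^3}.\tag{4}$$

For one level and fixed $I$ and $\beta/\alpha$, the constant $\tilde C$ is of order $C_2^2$, where $C_2$ is the stability constant of the decomposition. If $K=V$, one may take any $C_2$ such that every $z\in V$ has a splitting $z=\sum z_i$ with $z_i\in V_i$ and $\sum\|z_i\|^2\le C_2^2\|z\|^2$.

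We now describe the example. Let $N\ge3$ be odd, $X_k=k/N$ and $\omega_k=(X_{k-1},X_k)$. We call $h$ admissible if $1/(Nh)$ is an integer not less than $3$. Let $V$ be the space of linear finite elements on the uniform mesh of size $h$ in $(0,1)$, with zero boundary values and norm $\|v\|=\|v'\|_{L^2}$. Put

$$\Omega_1=\bigcup_{k\text{ odd}}\omega_k,\qquad\Omega_2=\bigcup_{k\text{ even}}(X_{k-1}-h,X_k+h),\qquad 1\le k\le N.$$

Let $V_i$, $i=1,2$, consist of the functions in $V$ which vanish outside $\Omega_i$. We take

$$K=V,\qquad F(v)=\int_0^1\Phi(v')\,dx.\tag{5}$$

If $1\le\Phi''\le\beta$, then (1) holds with $\alpha=1$.

**Theorem 1.** *For every $\gamma\in(0,1)$ there are an odd $N\ge3$, positive constants $\beta,c,C$, and $\Phi\in C^\infty(\mathbf R)$ with $1\le\Phi''\le\beta$, such that the following holds for (5) and every admissible $h$.*

*(i) For each integer $1\le\kappa\le c/h$, there is an operator $T$ satisfying (2) for which Algorithm 1 has a nonconstant periodic orbit.*

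*(ii) For each integer $\kappa\ge C/h$, Algorithm 1 converges to the solution of (3), for every $T$ satisfying (2) and every $u^0$.*

For small $h$, the sweeps approximate a discrete heat equation for the values at the points $X_k$. Its coefficients are the values of $1/\Phi''$ in the overlaps, and $T$ can control them at a cost of order $\sqrt h$ in $V'$. We therefore look for a periodic solution of such an equation whose forcing is a Lipschitz function of the state, with a small constant.

The first lemma gives a continuous model of this solution. It uses a logarithmic cut-off of the kind familiar from the failure of the embedding of $H^{1/2}$ in $L^\infty$. For periodic variables, $|t-s|$ denotes the distance on the circle.

**Lemma 1.** *For every $\sigma>0$ there are smooth functions $U,W$ on $(\mathbf R/2\pi\mathbf Z)\times[0,1]$, vanishing at $x=0$ and $x=1$, such that $W_{xx}\le0$ everywhere and $U_t<0$ on the support of $W_{xx}$. Moreover, with $D=U-W$ and some $c>0$,*

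$$\|D(t)-D(s)\|\le\sigma\|U(t)-U(s)\|,\qquad\|U(t)-U(s)\|\ge c|t-s|.\tag{6}$$

*Proof.* Fix a smooth even function $\rho\ge0$ with integral $1$ and support in $[-1,1]$. Fix also a smooth function $\zeta$ with support in $[-3/2,3/2]$ and $\zeta(x)=x$ on $[-1,1]$. Let $L$ be a large integer, $\varepsilon=2^{-L}/100$ and $\rho_\varepsilon(x)=\rho(x/\varepsilon)/\varepsilon$. The constants in this proof do not depend on $L$. Put

$$\xi_1(t)=\frac14+\frac{\cos t}{20},\qquad\xi_2(t)=\frac34+\frac{\sin t}{20},\qquad a(t)=2-\sin4t.$$

With the Green function $\Gamma(x,z)=\min(x,z)-xz$, define

$$\Gamma_\varepsilon(x,\xi)=\int_0^1\Gamma(x,z)\rho_\varepsilon(z-\xi)\,dz,\qquad W(t,x)=a(t)\sum_{j=1}^2\Gamma_\varepsilon(x,\xi_j(t)).$$

Then $W$ is smooth and $-W_{xx}=a\sum_j\rho_\varepsilon(x-\xi_j)$.

We first arrange the sign of $U_t$. We have $0\le\Gamma_\varepsilon\le1/4$, $|\partial_\xi\Gamma_\varepsilon|\le1$ and $|\xi_1'|+|\xi_2'|\le1/10$. Suppose that $|x-\xi_j(t)|\le\varepsilon$, so that $\Gamma_\varepsilon(x,\xi_j)\ge4/25-2\varepsilon\ge1/8$. If $\cos4t\ge3/4$, then $a'\le-3$ and $W_t\le-3/8+3/10$. At all other times, $W_t\le3$ and both $|\xi_1'|$ and $|\xi_2'|$ are bounded away from zero. Hence there is a constant $\Lambda>0$ such that

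$$W_t(t,x)-\Lambda\xi_j'(t)^2\le-\frac3{40}\qquad\text{if }|x-\xi_j(t)|\le\varepsilon.\tag{7}$$

Put $\varepsilon_l=2^l\varepsilon$ and

$$\Psi(x)=\frac1L\sum_{l=1}^L\varepsilon_l\,\zeta(x/\varepsilon_l),\qquad D(t,x)=\Lambda\sum_{j=1}^2\xi_j'(t)\Psi(x-\xi_j(t)),\qquad U=W+D.$$

The two terms of $D$ have disjoint supports inside $(0,1)$, and $\Psi(x)=x$ for $|x|\le2\varepsilon$. For $|x-\xi_j|\le\varepsilon$ we thus have $D_t=\Lambda\xi_j''\,(x-\xi_j)-\Lambda(\xi_j')^2$. By (7), $U_t\le-3/40+\Lambda\varepsilon/20$ there, which is negative for large $L$.

To prove (6), let $m(r)=\min(r/\sqrt\varepsilon,\sqrt r)$. Summing geometric series gives $\|\Psi'\|_{L^2}\le C/L$ and, for $r\ge0$,

$$\|\Psi'(\cdot-r)-\Psi'\|_{L^2}\le\frac CL\sum_{l=1}^L\min\Big(\frac r{\sqrt{\varepsilon_l}},\sqrt{\varepsilon_l}\Big)\le\frac CL\,m(r).$$

Since $r\le\sqrt\pi\,m(r)$ for $r\le\pi$, it follows that

$$\|D(t)-D(s)\|\le\frac CL\,m(|t-s|).\tag{8}$$

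The point $(\xi_1,\xi_2)$ moves uniformly on a circle. Given $t$ and $s$, we can therefore choose $j$ with $r=|\xi_j(t)-\xi_j(s)|\ge c|t-s|$. Put $R=r+\varepsilon\le0.11$ and $v(x)=R\,\zeta((x-\xi_j(s))/R)$. This function belongs to $H_0^1(0,1)$ and has norm $C\sqrt R$. It equals $x-\xi_j(s)$ on the supports of $\rho_\varepsilon(\cdot-\xi_j(t))$ and $\rho_\varepsilon(\cdot-\xi_j(s))$, and it vanishes on the corresponding supports for the other index. As $\rho$ is even, integration by parts gives

$$\int_0^1(W_x(t,x)-W_x(s,x))\,v'(x)\,dx=a(t)(\xi_j(t)-\xi_j(s)).$$

Consequently,

$$\|W(t)-W(s)\|\ge\frac{c\,r}{\sqrt{r+\varepsilon}}\ge c'\,m(|t-s|).\tag{9}$$

For large $L$, (8) and (9) imply (6). ∎

Let $Y_N$ be the space of continuous functions which are linear on each $\omega_k$ and vanish at $0$ and $1$. The nodal interpolation $\Pi$ onto $Y_N$ is the orthogonal projection for the scalar product $(v,w)_1=\int v'w'$. For $z\in Y_N$ and $1\le k<N$, write

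$$z_k=z(X_k),\qquad\Delta_kz=N(z_{k+1}-2z_k+z_{k-1}).$$

Thus $\Delta_kz$ is the jump of the slope at $X_k$, and $(z,w)_1=-\sum_kw_k\Delta_kz$.

**Lemma 2.** *For every $\gamma>0$ there are an odd $N\ge3$, constants $P,c_0>0$, and smooth $P$-periodic functions $y,g:\mathbf R\to Y_N$ and $d_k:\mathbf R\to(0,1/2]$ such that*

$$\dot y_k=d_k\,\Delta_k(y-g),\qquad1\le k<N,\tag{10}$$

$$\|g(t)-g(s)\|\le\frac\gamma4\|y(t)-y(s)\|,\qquad\|y(t)-y(s)\|\ge c_0|t-s|.\tag{11}$$

*Proof.* Apply Lemma 1 with $\sigma=\gamma/12$ and put $y=\Pi U$. Since $U$ is smooth, the interpolation error of $U(t)-U(s)$ has norm at most $C|t-s|/N$. By (6), for large $N$ we have $\|y(t)-y(s)\|\ge\frac12\|U(t)-U(s)\|$. This gives the second inequality of (11), and also

$$\|\Pi D(t)-\Pi D(s)\|\le2\sigma\|y(t)-y(s)\|.$$

The function $b_k(t)=\Delta_k\Pi W(t)$ is the integral of $W_{xx}$ against the hat function of $Y_N$ at $X_k$. Hence $b_k\le0$. By compactness, $U_t<0$ in a neighbourhood of the support of $W_{xx}$. For large odd $N$, which we now fix, it follows that $\dot y_k<0$ on the support of $b_k$. The quotient $b_k/\dot y_k$, extended by zero outside that support, is therefore smooth and nonnegative.

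Define $z(t)\in Y_N$ by $\Delta_kz=\dot y_k$, and put $g=\Pi D-\eta z$. For sufficiently small $\eta>0$ we have $\eta\|z(t)-z(s)\|\le\sigma\|y(t)-y(s)\|$, which gives the first inequality of (11). Moreover,

$$\Delta_k(y-g)=b_k+\eta\dot y_k=(\eta+b_k/\dot y_k)\,\dot y_k.$$

This is (10) with $d_k=(\eta+b_k/\dot y_k)^{-1}\in(0,1/\eta]$. Replacing $y(t)$ and $g(t)$ by $y(\eta t/2)$ and $g(\eta t/2)$ brings the coefficients into $(0,1/2]$. ∎

*Proof of Theorem 1.* Take the objects of Lemma 2 and put $\beta=2/\min_{k,t}d_k(t)$. Choose a smooth function $\chi:\mathbf R\to[1/\beta,1]$ with bounded derivative, such that

$$\chi=1\text{ on }(-\infty,1],\qquad\chi(3-d)=d\ \text{ for }2/\beta\le d\le1/2.$$

For a large number $M$, define

$$G(s)=\int_0^s\chi(r/M)\,dr,\qquad\Phi(p)=\int_0^pG^{-1}(r)\,dr.$$

Then $\Phi$ is smooth, $1\le\Phi''\le\beta$, and $G(s)=s$ for $s\le M$.

To prove (i), we choose first $M$ large and then $c$ small. Note that $h\le\kappa h\le c$. In Steps 1–3, constants $C$ are independent of $M$, $h$ and $\kappa$, while constants $C_M$ may depend on $M$.

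*Step 1: one sweep.* Let $o_k$ be the mesh cell in $\Omega_1\cap\Omega_2$ which has $X_k$ as an endpoint. Define a function $q(\tau)$, constant on each mesh cell, by

$$q(\tau)=q_k(\tau):=M(3-d_k(\tau))\text{ on }o_k,\qquad q(\tau)=g_x(\tau)\text{ elsewhere}.$$

Consider a sweep for the energy $F(v)-\int q(\tau)v'$, started at a function with interpolant $Y\in Y_N$. The first half of the sweep uses only the boundary values $Y_k$. The second half takes its boundary values from $\Omega_1$ and overwrites all the remaining values. The result therefore depends only on $Y$. It does so continuously, because the local problems are strongly monotone. We denote its interpolant by $S_\tau Y$.

Assume that $\|Y-y(t)\|\le1$ for some $t$, and take $M$ larger than the absolute values of the slopes of all such $Y$. On the component of $\Omega_1$ or $\Omega_2$ which contains $\omega_k$, the local problem says that $\Phi'(v')-q$ is a constant $s_k$. Equivalently, $v'=G(s_k+q)$. Let $\sigma_k$ be the slope of $Y-g(\tau)$ on $\omega_k$. We claim that

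$$|s_k-\sigma_k|\le C_Mh.\tag{12}$$

For odd $k$, the constant $s_k$ solves $\int_{\omega_k}G(s+q)=Y_k-Y_{k-1}$. The left side has derivative at least $1/(N\beta)$ in $s$. At $s=\sigma_k$, its integrand equals the slope of $Y$ except on at most two cells. This proves (12) for odd $k$. It also shows that the boundary values for the second half of the sweep differ from the corresponding $Y_k$ by at most $C_Mh$. The same argument then proves (12) for even $k$.

The endpoint of $o_k$ other than $X_k$ is held fixed during the second half of the sweep. Integrating the two local solutions across $o_k$, we obtain for either parity of $k$

$$(S_\tau Y)_k-Y_k=h\,[G(s_{k+1}+q_k)-G(s_k+q_k)]=h\int_{s_k}^{s_{k+1}}\chi\big(3-d_k(\tau)+r/M\big)\,dr.$$

Choose $c$ so that $c\le1/M$ and $C_Mc\le1/M$. Then $|s_k|\le C$, and the last integrand differs from $d_k(\tau)$ by at most $C/M$. Define $B(\tau):Y_N\to Y_N$ by $(B(\tau)z)_k=d_k(\tau)\Delta_kz$. By (12),

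$$\|S_\tau Y-Y-hB(\tau)(Y-g(\tau))\|\le Ch/M.\tag{13}$$

Also, $(B(\tau)z,z)_1=-\sum_kd_k(\tau)(\Delta_kz)^2$ is negative definite, uniformly in $\tau$. Hence there is $\mu>0$, independent of $M$, such that for small $c$

$$\|z+hB(\tau)z\|\le(1-\mu h)\|z\|,\qquad z\in Y_N.\tag{14}$$

*Step 2: a periodic sequence.* Let $n_0=\lceil P/(\kappa h)\rceil$, which is at least $2$ for small $c$. Put

$$h'=\frac P{n_0\kappa},\qquad t_l=lh',\qquad\tau_n=t_{n\kappa}.$$

Then $h/2\le h'\le h$ and $h-h'\le\kappa h^2/P$. For $n\kappa\le l<(n+1)\kappa$, define $Y^{l+1}=S_{\tau_n}Y^l$ and $e^l=Y^l-y(t_l)$. By (10) and smoothness,

$$\|y(t_{l+1})-y(t_l)-hB(\tau_n)(y(t_l)-g(\tau_n))\|\le C\kappa h^2\le Ch/M.$$

Together with (13), this shows that whenever $\|e^l\|\le1$,

$$\|e^{l+1}-e^l-hB(\tau_n)e^l\|\le C_*h/M,\tag{15}$$

where $C_*$ is independent of $M$, $h$ and $\kappa$.

Take $M\ge C_*/\mu$. By (14) and (15), each step preserves the ball $\|e\|\le C_*/(\mu M)$. Brouwer's theorem gives $e^0$ in this ball with $e^{n_0\kappa}=e^0$. The sequence $Y^l$ is then periodic.

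Let $u^0\in V$ be the result of the last sweep of the period, so that $\Pi u^0=Y^0$. Obtain $u^{n+1}$ from $u^n$ by $\kappa$ sweeps with $q(\tau_n)$. Since a sweep depends only on the interpolant of its starting function, $u^n$ is $n_0$-periodic and $\Pi u^n=Y^{n\kappa}$.

By (15), we have $\|e^{l+1}-e^l\|\le Ch'/M$. Summing along the shorter arc between $\tau_n$ and $\tau_{n'}$ gives $\|e^{n\kappa}-e^{n'\kappa}\|\le C|\tau_n-\tau_{n'}|/M$. For large $M$, the second inequality of (11) yields

$$\|u^n-u^{n'}\|\ge\|Y^{n\kappa}-Y^{n'\kappa}\|\ge\tfrac12\|y(\tau_n)-y(\tau_{n'})\|.\tag{16}$$

In particular, $u^0,\dots,u^{n_0-1}$ are distinct. We now fix $M$.

*Step 3: the operator.* Define $T$ on these points by $\langle T(u^n),v\rangle=-\int q(\tau_n)v'$. The cells $o_k$ have total length less than $Nh$, so

$$\|T(u^n)-T(u^{n'})\|_{V'}\le\|g(\tau_n)-g(\tau_{n'})\|+CM\sqrt h\,|\tau_n-\tau_{n'}|.$$

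Decrease $c$ until $CM\sqrt c\le\gamma c_0/4$. By (11) and (16), the right side is then at most

$$\frac\gamma2\|y(\tau_n)-y(\tau_{n'})\|\le\gamma\|u^n-u^{n'}\|.$$

By the theorem of Kirszbraun [1934], a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Thus $T$ extends to an operator $V\to V'$ satisfying (2), and $(u^n)$ is an orbit of Algorithm 1. This proves (i). Completing an example from finitely many values in this way is a standard device in worst-case analysis (see Ryu et al. [2020]).

*Step 4: proof of (ii).* Given $z\in V$, let $z_2\in V_2$ agree with $z$ at the nodes in $\Omega_2$, and put $z_1=z-z_2\in V_1$. Since $\max|z|\le\|z\|$, we have $\|z_2\|^2\le(1+N/h)\|z\|^2$. We may therefore take $C_2^2=8N/h$.

Let a sweep lead from $v$ to $v^+$, and let $w$ be its second correction. The functional $E_n'(v^+)$ vanishes on $V_2$, and $E_n'(v^+-w)$ vanishes on $V_1$. Hence $\|E_n'(v^+)\|_{V'}\le\beta C_2\|w\|$. If $\tilde u$ minimizes $E_n$, strong convexity gives

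$$E_n(v^+)-E_n(\tilde u)\le\tfrac12\beta^2C_2^2\|w\|^2\le\beta^2C_2^2\,(E_n(v)-E_n(v^+)).$$

With $\varrho=\beta^2C_2^2/(1+\beta^2C_2^2)$, it follows that $\|u^{n+1}-\tilde u\|^2\le\beta\varrho^\kappa\|u^n-\tilde u\|^2$. By (1) and (2), $\|\tilde u-u\|\le\gamma\|u^n-u\|$. Therefore

$$\|u^{n+1}-u\|\le\big[\gamma+(1+\gamma)\sqrt\beta\,\varrho^{\kappa/2}\big]\|u^n-u\|.$$

The bracket is less than $1$ if $\kappa\ge C/h$, with $C$ depending only on $\gamma$, $\beta$ and $N$. ∎

*Remark 1.* In this example, $\alpha$, $\beta$, $\gamma$ and $I=2$ remain fixed as $h\to0$, and $\tilde C$ is of order $1/h$. The second condition in (4) therefore cannot be replaced by $\kappa\ge k(\tilde C)$ with $k(\tilde C)=o(\tilde C)$. This remains true if $k$ may depend on $\alpha,\beta,\gamma,I$, and if $1/2$ in the first condition is replaced by any smaller positive absolute constant.

## 3 Quadratic functionals and the constant 1/2

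Let $V=\mathbf R^p$, with Euclidean scalar product $(\cdot,\cdot)$ and Euclidean norm $|\cdot|$. We make the following assumption.

**Assumption 1** *We have $F(v)=\frac12(Av,v)$, where $A=(a_{xy})$ is a Stieltjes matrix: it is symmetric positive definite, with $a_{xy}\le0$ for $x\ne y$. The set $K$ is a product of nonempty closed intervals $K_x$, possibly unbounded. Each $V_i$ consists of the vectors supported in a set $S_i$ of nodes, and the sets $S_i$ cover $\{1,\dots,p\}$.*

This includes two-obstacle problems for $-\operatorname{div}(a(x)\nabla u)$ with a positive scalar coefficient, discretized by linear elements on a nonobtuse mesh. A load term can be included in $T$.

We write $\|v\|_A^2=(Av,v)$ and denote by $\operatorname{cond}A$ the ratio of the extreme eigenvalues of $A$. Whatever norm is used in (1) and (2), the operator $T$ is Lipschitz with constant $\theta=\gamma/\alpha$ for $\|\cdot\|_A$ and its dual norm.

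**Theorem 2.** *Let Assumption 1, (1) and (2) hold, with $\theta\le1/2$. For every $\kappa\ge1$ and $u^0\in K$, Algorithm 1 converges to the solution $u$ of (3), and*

$$\|u^n-u\|_A^2\le C\Big(1-\frac2{3\operatorname{cond}A}\Big)^n,\tag{17}$$

*with $C$ independent of $n$. If $\theta<1/2$, we also have*

$$\sum_{n\ge1}\|u^{n+1}-u^n\|_A^2\le\frac6{1-2\theta}\Big(E_0(u^0)-\min_KE_0\Big).\tag{18}$$

The usual estimate of the displacement in a sweep by its energy decrease loses a factor equal to the number of subspaces (see Halperin [1962], and formula (3.14) of Reich and Zalas [2023]). We avoid such a loss by taking moduli at each node, as in Kato's inequality, over many outer iterations at once.

*Proof.* List the $\kappa$ sweeps as one sequence $S_1,\dots,S_m$, where $m=\kappa I$. Denote the intermediate iterates by $u^n=u_0^n,\dots,u_m^n=u^{n+1}$, and put

$$w_i^n=u_i^n-u_{i-1}^n,\qquad r_i^n=-T(u^n)-Au_i^n,$$

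$$\delta^n=u^{n+1}-u^n,\qquad Q_n=\frac12\sum_{i=1}^m\|w_i^n\|_A^2.$$

The local problems give

$$r_i^n(x)\,(t-u_i^n(x))\le0\qquad\text{for }x\in S_i,\ t\in K_x.\tag{19}$$

In particular, $(r_i^n,w_i^n)\ge0$. Computing $E_n(u^n)-E_n(u^{n+1})$ in two ways, we get

$$(r_0^n,\delta^n)-\tfrac12\|\delta^n\|_A^2=\sum_i(r_i^n,w_i^n)+Q_n\ge Q_n.\tag{20}$$

Let $j(x)$ be the last index $i$ with $x\in S_i$, and put $\ell^n(x)=r_m^n(x)-r_{j(x)}^n(x)$. Since $u^{n+1}(x)=u_{j(x)}^n(x)$, inequality (19) gives $r_{j(x)}^n(x)\,\delta^{n+1}(x)\le0$. Moreover, $r_0^{n+1}=r_m^n+T(u^n)-T(u^{n+1})$. Thus (20) implies

$$Q_{n+1}+\tfrac12\|\delta^{n+1}\|_A^2\le(\ell^n,\delta^{n+1})+\theta\|\delta^n\|_A\|\delta^{n+1}\|_A.\tag{21}$$

Fix integers $0\le a<b$ and define

$$z_i(x)=\Big(\sum_{n=a}^bw_i^n(x)^2\Big)^{1/2},\qquad Z_i=z_1+\dots+z_i,\qquad Z=Z_m.$$

We claim that $(AZ_i)(x)$ is nonincreasing along the indices $i$ with $x\in S_i$. Let $k<i$ be two consecutive such indices. Then $u_i^n(x)-u_k^n(x)=w_i^n(x)$, so (19) gives $(r_i^n(x)-r_k^n(x))\,w_i^n(x)\ge0$. Since $r_i^n-r_k^n=-\sum_{k<l\le i}Aw_l^n$, it follows that

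$$a_{xx}|w_i^n(x)|\le\sum_{y\ne x}|a_{xy}|\sum_{k<l\le i}|w_l^n(y)|.$$

Minkowski's inequality in $n$ gives $(A(Z_i-Z_k))(x)\le0$, which proves the claim.

For $i>j(x)$ we have $w_i^n(x)=0$, and $\ell^n(x)=-\sum_{i>j(x)}(Aw_i^n)(x)$. Minkowski's inequality therefore also gives

$$\Big(\sum_{n=a}^b\ell^n(x)^2\Big)^{1/2}\le(AZ_{j(x)}-AZ)(x),\qquad\Big(\sum_{n=a}^b\delta^n(x)^2\Big)^{1/2}\le Z(x).\tag{22}$$

Since $z_i\ge0$ is supported in $S_i$, the Cauchy–Schwarz inequality, (22) and the claim yield

$$\begin{aligned}\sum_{n=a}^{b-1}(\ell^n,\delta^{n+1})&\le\sum_x\sum_iz_i(x)(AZ_{j(x)})(x)-\|Z\|_A^2\\&\le\sum_i(z_i,AZ_i)-\|Z\|_A^2\\&=\frac12\sum_i\|z_i\|_A^2-\frac12\|Z\|_A^2\ \le\ \sum_{n=a}^bQ_n-\frac12\|Z\|_A^2.\end{aligned}$$

The last step uses $z_i(x)z_i(y)\ge\sum_nw_i^n(x)w_i^n(y)$ and $a_{xy}\le0$ for $x\ne y$. Summing (21) from $a$ to $b-1$, we arrive at

$$\|Z\|_A^2+(1-2\theta)\sum_{n=a+1}^b\|\delta^n\|_A^2\le R_a:=2Q_a+\theta\|\delta^a\|_A^2.\tag{23}$$

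Let $\mathcal E=E_0(u^0)-\min_KE_0$. Then $Q_0\le\mathcal E$, and both $u^0$ and $u^1$ are within energy distance $\sqrt{2\mathcal E}$ of the minimizer of $E_0$ on $K$. Hence $R_0\le6\mathcal E$, and (23) proves (18).

Finally, $|Z|^2$ is at least each of the sums $\sum_{n=a}^b\sum_i|w_i^n|^2$ and $\sum_{n=a}^b|\delta^n|^2$. Letting $b\to\infty$ in (23), we obtain

$$\sum_{n\ge a}R_n\le\tfrac32(\operatorname{cond}A)R_a,\qquad\|\delta^a\|_A^2\le(\operatorname{cond}A)R_a.$$

The tails of $\sum R_n$ therefore decrease at least by the factor $1-2/(3\operatorname{cond}A)$ at each step. It follows that $u^n$ converges at the rate (17). Since $Q_n\to0$, all the intermediate iterates have the same limit. Passing to the limit in (19) shows that it solves (3). ∎

The next result shows that $1/2$ cannot be increased. Its first part rests on the value $-1/3$ which the classical Gauss–Seidel symbol $e^{i\omega}/(2-e^{-i\omega})$ takes at $\omega=\pi$ (see Brandt [1977] for this type of analysis). Its second part concerns the multigrid algorithm of Badea [2017], in which each fine sweep is followed by coarse corrections that keep the iterate in $K$.

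**Theorem 3.** *Let $1/2<\theta<1$ and $\kappa=1$. Use the energy norm, and let the sweep on the finest mesh relax the nodes one at a time in their natural order.*

*(i) Let $A$ be the linear finite element matrix of $-u''+u$ on a uniform periodic mesh of the unit interval with $p$ nodes. Let $K=V$ and $T=\theta A$. For all large odd $p$, Algorithm 1 has an unbounded orbit.*

*(ii) Let $A$ be the linear finite element matrix of $-u''$ on $(0,1)$, with Dirichlet conditions and $p=2^J-1$ equally spaced interior nodes. Let $K=[-1,1]^p$. For all large $J$, there is a symmetric linear $T$ of norm at most $\theta$ for which Algorithm 1 has an orbit of period two. This is also an orbit of the multigrid algorithm on the dyadic meshes, for every admissible choice of the coarse level convex sets.*

*Proof.* (i) With $h=1/p$, each off-diagonal entry for neighbouring nodes is $-c$ times the diagonal entry, where $c=(6-h^2)/(12+4h^2)$. Let $t\in(0,1)$ solve $t^{p-2}(t+c)=c$, and put

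$$\zeta=-t,\qquad\lambda=\zeta^p=-\frac{ct^2}{t+c}.$$

Then $\lambda\zeta=c(\lambda+\zeta^2)$. Consequently, a Gauss–Seidel sweep for $Av=0$ maps $v=(\zeta^j)_{j=1}^p$ to $\lambda v$. At the first and last nodes, this uses $\lambda=\zeta^p$. As $p\to\infty$, we have $c\to1/2$, and $t\to1$ because $t^{p-2}\ge c/(1+c)$. Hence $\lambda\to-1/3$.

The minimizer of $E_n$ is $-\theta u^n$. Starting from $u^0=v$, we therefore get $u^n=((1+\theta)\lambda-\theta)^n\,v$. The factor tends to $-(1+4\theta)/3<-1$ as $p\to\infty$.

(ii) Let $h=2^{-J}$ and $s_j=(-1)^j$. Define

$$b=h^{-1}(s_1,2s_2,\dots,2s_{p-1},3s_p),\qquad T(v)=\frac{(b,v)}{(b,s)}\,b.$$

We have $(b,s)=2p/h$ and $\|s\|_A^2\le4p/h$. The vector $b-\frac12As$ has only two nonzero entries, at the ends, of moduli $1/(2h)$ and $3/(2h)$. Since $|v_1|,|v_p|\le\sqrt h\,\|v\|_A$, the dual norm of $b$ is at most $(\sqrt p+2)/\sqrt h$. The norm of $T$ is therefore at most $(\sqrt p+2)^2/(2p)$, which tends to $1/2$.

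With $s_0=s_{p+1}=0$, we have $2s_j=s_{j-1}-s_{j+1}+hb_j$ for all $j$. Since $T(-s)=-b$, the fine sweep takes $-s$ to $s$. By symmetry, the next one takes $s$ to $-s$.

If $v$ is a coarse function with $s+v\in K$, then $v\le0$ at the even nodes and $v\ge0$ at the odd nodes. Its value at an odd node is the mean of the two neighbouring values, so $v=0$. The same holds with $-s$ in place of $s$. Thus all the coarse corrections vanish. ∎

Theorems 2 and 3 give the exact threshold.

**Corollary 1.** *Let $0<\theta<1$. The one-level Algorithm 1 converges for every $\kappa\ge1$, every starting point and every problem satisfying Assumption 1, (1) and (2) with $\gamma/\alpha\le\theta$, if and only if $\theta\le1/2$.*

*Remark 2.* The Hessian of the functional in Theorem 1 is a Stieltjes matrix at every point, and its subspaces are as in Assumption 1. Hence Corollary 1 has no analogue with a positive threshold independent of $\beta/\alpha$ for nonquadratic functionals with Stieltjes Hessians.
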